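# More TAP solutions than spin configurations in p-spin interaction spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Thouless–Anderson–Palmer equations of the Ising $p$-spin glass can have more than $2^N$ solutions. All solutions are counted, in zero field, for the Gaussian Hamiltonian with isotropic covariance. For every $p\ge3$ the annealed exponent tends, as $T\to0$, to the larger of the Gross–Mézard value and $\frac12\ln(p-1)-(p-2)/p$. The second number is the larger one exactly for $p\ge20$, and it exceeds $\ln2$ exactly for $p\ge27$. It is attained with high probability by solutions that have a small self-overlap and satisfy Plefka's criterion. For $p\to\infty$ and $T=p^{-\omega+o(1)}$ with $\omega>-1/2$, the annealed exponent is $\ln2+[\gamma(1+2\omega)-1+o(1)]\,p^{-1}\ln p$, where $\gamma e^\gamma=1/8$. It therefore passes $\ln 2$ at $\omega=3.973\ldots$

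## I. Introduction

The valleys of a mean-field spin glass are usually counted through the equations of Thouless, Anderson and Palmer (TAP) [1]. Bray and Moore [2] calculated the mean number of solutions, $\langle N_s\rangle\approx e^{N\alpha(T)}$, for the Sherrington–Kirkpatrick (SK) model, and Rieger [3] extended the calculation to $p$-spin interactions. On the branch of saddle points that he followed, $\alpha(T)$ tends for $T\to0$ to the exponent $\alpha_0(p)$ of Gross and Mézard [4], which counts configurations stable against single spin flips. Since $\alpha_0(p)\uparrow\ln2$, the picture is one of at most about one solution per configuration. Rieger remarked that other saddle points might exist.

The TAP equations are posed in a continuous cube, however, and nothing in them imposes the bound $2^N$. Can they have more solutions than the system has configurations? We show that they can. We find for which $p$ this happens as $T\to0$, and, for the mean number at large $p$, on which scale of temperature it sets in. In particular, the identification of $\lim_{T\to0}\alpha(T)$ with $\alpha_0(p)$ is correct for $3\le p\le19$ and false for every $p\ge20$.

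Crisanti, Leuzzi and Rizzo [5] resolved Rieger's count by free energy. It was noted in Ref. [6] that a count at $T\to0$ need not agree with the count at $T=0$. Among rigorous results, McKenna and Wu [7] obtained $\alpha_0(p)$ for the discrete problem. Fan, Mei and Montanari [8] proved the Bray–Moore expression as an upper bound for the SK model, for self-overlaps bounded away from zero, and the determinant in that expression was analyzed in Ref. [9]. Boursier [10] studied the complexity of a generalized TAP functional. To our knowledge neither limit treated here has been determined before for the total number of solutions.

Our low-temperature mechanism comes from the spherical model. There a deep minimum of the Hamiltonian gives TAP solutions at two radii, and the smaller radius is normally discarded [11,12]. We show that solutions of small radius also occur in the Ising equations, and we count them with the theorems of Auffinger, Ben Arous and Černý [12] and of Subag [13].

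Section II defines the problem and bounds $\langle N_s\rangle$ from both sides. Section III contains the three results, which are discussed in Section IV. The longer estimates are in the appendices.

## II. Counting the solutions

Let $p\ge3$, $\beta=1/T$ and

$$\mathcal H(m)=-(2N^{p-1})^{-1/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\cdots i_p}m_{i_1}\cdots m_{i_p},\tag{1}$$

with independent standard Gaussian couplings. The covariance is $\frac N2(m\cdot m'/N)^p$. Omitting the tuples with a repeated index gives the Hamiltonian of Ref. [3] with $J=1$, which we call the *restricted model*. Statements refer to (1) unless the restricted model is named.

Angular brackets denote Gaussian averages and a bar denotes the average over sites. Throughout, $m=\tanh x$ and $w=1-m^2$, componentwise for vectors. Put $q=\overline{m^2}$, $\epsilon=1-q$ and

$$b^2=\tfrac12\beta^2p(p-1)q^{p-2},\qquad s=\frac{b^2q}{p-1},\qquad c=b^2\epsilon .\tag{2}$$

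The TAP equations [3] are

$$x+cm=h(m),\qquad h=-\beta\nabla\mathcal H,\tag{3}$$

and Plefka's criterion [14,5] is $b^2\,\overline{w^2}\le1$. Let $N_s$ be the number of solutions in $(-1,1)^N$. Let $\alpha_+(T)$ and $\alpha_-(T)$ be the upper and lower limits of $N^{-1}\ln\langle N_s\rangle$ as $N\to\infty$. This limit is always taken first.

We write $\phi_s$ for the centered Gaussian density of variance $s$ and $\Phi$ for the standard normal distribution function. Constants $C$ do not depend on $N$.

For $m\ne0$ the vector $h(m)$ has the nonsingular covariance $s\mathbf 1+b^2mm^T/N$. The Kac–Rice formula for smooth nondegenerate Gaussian fields [15] therefore gives the mean density of nonzero solutions, in the variable $x$, as

$$\mathcal K(x)=\varphi\,\langle|\det M|\rangle\prod_i w_i .$$

Here $\varphi$ is the density of $h(m)$ at $g=x+cm$, and $M$ is the Jacobian of $m\mapsto g-h$ conditioned on $h=g$. Completing the square,

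$$\varphi=\frac{e^{-NR/2}}{\sqrt p\,(2\pi s)^{N/2}},\qquad R=\min_\Delta\left[\frac{\overline{(x-\Delta m)^2}}{s}+\frac{(c+\Delta)^2}{b^2}\right].\tag{4}$$

The minimizer is $\Delta(x)=[(p-1)\overline{xm}/q-c]/p$. The largest eigenvalue of the covariance is $ps$, and $|g|\ge(1+c)|m|$, so

$$R\ge\frac{|g|^2}{Nps}\ge\frac{(1+c)^2}{2b^2}.\tag{5}$$

The determinant is governed by

$$\mathcal D=\min_{B\ge0}\ e^{N(c-B)^2/(2b^2)}\prod_i(1+Bw_i),$$

where the minimum is attained in $[0,c]$. In Appendix A we prove that for all $x\neq0$

$$\mathcal K\le CN^3(1+R)\,\varphi\,\mathcal D .\tag{6}$$

We also prove that, for large $N$,

$$\mathcal K\ge N^{-3}\varphi\,\mathcal D\tag{7}$$

if $\ln N\le x_1\le\ln N+1$, the other $x_i$ lie in a fixed bounded set, and $q$ is bounded away from zero.

Now introduce

$$\Psi(q,\Delta;B,\lambda)=\frac{(c-B)^2-(c+\Delta)^2}{2b^2}+\lambda\epsilon+\ln I=\frac{B^2-\Delta^2}{2b^2}+(\lambda-B-\Delta)\epsilon+\ln I,\tag{8}$$

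$$I=\int_{-\infty}^\infty dx\,(1+Bw)\,e^{-\lambda w}\,\phi_s(x-\Delta m).$$

This is the exponent of Ref. [3], with $\lambda=\hat q$. We do not set $B=0$.

Let $K=4\ln(2p)$ and $\theta(q)=\tanh^{-1}(\sqrt q)/\sqrt q$. The power series shows that $\theta\ge\max\{1,\frac12\ln(1/\epsilon)\}$. Let $\mathcal C$ be the compact set of $(q,\Delta)\in(0,1)\times\mathbb R$ with

$$(1+c)^2\le2Kb^2,\qquad \frac{(p-1)\theta(q)-c}{p}\le\Delta\le\sqrt K\,b .\tag{9}$$

On $\mathcal C$ we have $b^2\ge1/(2K)$ and $b\epsilon\le\sqrt{2K}$.

**Upper bound.** *For all $p\ge3$ and $T>0$,*

$$\alpha_+\le\max\Big\{0,\ \sup_{\mathcal C}\ \inf_{B\ge0,\ \lambda\in\mathbb R}\Psi\Big\}.\tag{10}$$

*If only solutions with $q$ in a given closed set are counted, the supremum may be restricted to that set.*

*Proof.* We first discard the region $R>K$. Divide it into shells $e^{-(j+1)/N}<q\le e^{-j/N}$. On a shell, $s^N$ varies by a bounded factor and $c$ varies by $O(1/N)$. Let $c_j$ be the infimum of $c$ there, and $b_j,s_j$ the suprema of $b,s$.

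The choice $B=c$ gives $\mathcal D\,dx\le C\,d\tilde g$, where $\tilde g=x+c_jm$ and $|\tilde g|\le|g|$. By (5),

$$(1+R)e^{-NR/2}\le8\,e^{-NR/8}\,e^{-|\tilde g|^2/(4ps_j)} .$$

Integrating (6) over $\tilde g$, shell $j$ contributes at most

$$CN^3(2p)^{N/2}\exp\big[-\tfrac N8\max\{K,1/(2b_j^2)\}\big].$$

Since $(2p)^{N/2}=e^{NK/8}$ and $b_j^{-2}\propto e^{j(p-2)/N}$, the sum over $j$ is $O(N^4)$.

If $R\le K$, then $|x|^2\le CN$ and $(q,\Delta(x))\in\mathcal C$. This follows from (4), (5) and $\overline{xm}\ge q\theta(q)$, which is Jensen's inequality for $xm$ as a convex function of $m^2$. For any $B\ge0$ and $\lambda$, with $\Delta=\Delta(x)$,

$$\varphi\mathcal D\le e^{N(\Psi-\ln I)}\prod_i(1+Bw_i)e^{-\lambda w_i}\phi_s(x_i-\Delta m_i).$$

Fix $\eta>0$. At each point of $\mathcal C$ choose $B,\lambda$ so that $\Psi$ exceeds the right side of (10) by at most $\eta$. In a small neighborhood of this point, freezing $(q,\Delta)$ changes the last bound by a factor of at most $e^{\eta N}$, because $|x|^2\le CN$. The frozen expression integrates to $e^{N\Psi}$. Finitely many neighborhoods cover $\mathcal C$. ∎

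**Lower bound.** *Let $\nu$ be a bounded probability density with compact support, let $q=\int m^2\nu\,dx$, and let $\Delta\in\mathbb R$. Then*

$$\alpha_-\ge\min_{0\le B\le c}\left\{\frac{(c-B)^2-(c+\Delta)^2}{2b^2}+\int dx\,\nu\,\ln\frac{(1+Bw)\phi_s(x-\Delta m)}{\nu}\right\}.\tag{11}$$

*Proof.* Use (7), and bound $\varphi$ from below by inserting the given $\Delta$ in (4). The first coordinate costs a factor $e^{-O(\ln^2N)}$. Write the integral over the others as an expectation over independent variables of density $\nu$. By the law of large numbers, uniformly for bounded $B$, the logarithm of the resulting integrand divided by $N$ converges in probability to the right side of (11). ∎

## III. Results

Define

$$G(y)=\max_t\Big[\ln 2\Phi(t)-\frac{t^2}{2y}\Big],\qquad\alpha_0(p)=G(p-1),\qquad\Sigma(p)=\frac12\ln(p-1)-\frac{p-2}p .$$

Two estimates will be used in both limits. With $k=\Delta/(2s)$, expanding the square gives

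$$\phi_s(x-\Delta m)=\phi_s(x-\Delta)\,e^{k\Delta w-2kx(1-m)}.$$

Since $2(1-m)\ge w$, it follows that for $x,\Delta\ge0$

$$\phi_s(x-\Delta m)\,e^{-\Delta w}\le\phi_s(x-\Delta)\,e^{k(\Delta-2s-x)w}.\tag{12}$$

For $0\le\Delta\le2s$, the choice $B=0$, $\lambda=\Delta$ therefore gives $I\le2\Phi(\Delta/\sqrt s)$, and so

$$\inf\Psi\le G\big((p-1)/q\big)\qquad(0\le\Delta\le2s).\tag{13}$$

For $\Delta<0$ we have $\phi_s(x-\Delta m)\le\phi_s(x)$. Taking $B=c$ and $\lambda>0$, and using $w\,dx=dm$, we get $I\le1+c/(\lambda\sqrt s)$. Optimizing $\lambda$,

$$\inf\Psi\le2b\epsilon\,s^{-1/4}\qquad(\Delta<0).\tag{14}$$

### A. The zero temperature limit

**Theorem 1.** *For every $p\ge3$,*

$$\lim_{T\to0}\alpha_\pm(T)=\max\{\alpha_0(p),\Sigma(p)\}.$$

The second exponent is not produced by rare samples.

**Theorem 2.** *Let $p\ge3$ and $\eta>0$. There are $T_0,C>0$ such that, for each $0<T<T_0$, the following holds with probability tending to one as $N\to\infty$. At least $e^{N(\Sigma(p)-\eta)}$ solutions of (3) have $q\le CT^{2/(p-2)}$ and satisfy Plefka's criterion strictly. This is true both for (1) and for the restricted model.*

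*For (1), the statement also holds with Plefka's criterion replaced by the requirement that the solution be a strict local minimum of the TAP free energy.*

Theorem 2 is proved in Appendix B.

*Proof of Theorem 1.* We begin with the upper bound. On $\mathcal C$ the product $b\epsilon$ is bounded. Hence, as $T\to0$, either $\epsilon=O(T)$, or $b$ is bounded and $q=O(T^{2/(p-2)})$.

In the first case $s\to\infty$ and $\Delta\le\sqrt Kb\le2s$. Equations (13) and (14) give $\inf\Psi\le\alpha_0+o(1)$.

In the second case $b$, $1/b$ and $\Delta$ are bounded, $s$ is of order $q$, and $c=b^2+o(1)$. Choose

$$B=(b^2-1)_+,\qquad\lambda=\frac{(1-\Delta)_+^2}{2s}-\frac1{2q}.$$

The function $U=(x-\Delta m)^2-(1-\Delta)_+^2m^2$ is nonnegative, and $U\ge x^2/4$ outside a fixed interval. Therefore

$$e^{\lambda}I\le\frac{1+B}{\sqrt{2\pi s}}\int dx\,e^{-m^2/(2q)-U/(2s)}\le(1+B)\frac{\sqrt{p-1}}b\,(1+o(1)).$$

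By the Cauchy–Schwarz inequality,

$$(c+\Delta)^2+(p-1)(1-\Delta)_+^2\ge\frac{p-1}p(1+c)^2 .$$

With $t=|\ln b|$ we obtain

$$\Psi\le\frac{1+\ln(p-1)}2+t+\frac{e^{-2t}}2-\frac{p-1}p(1+\cosh2t)+o(1).$$

The explicit terms have $t$-derivative at most $1-e^{-2t}-\sinh2t\le0$, and their value at $t=0$ is $\Sigma(p)$. This proves the upper bound.

Theorem 2 gives $\liminf_{T\to0}\alpha_-\ge\Sigma(p)$. To obtain $\alpha_0$, fix $t$ and $0<\delta<1$. Let $\xi$ be Gaussian with mean $t$ and variance one, conditioned on $[\delta,1/\delta]$. Let $\nu_q$ be the density of $\pm\sqrt{s(q)}\,\xi$, with a fair sign.

For small $T$, the continuous map $q\mapsto\int m^2\nu_q\,dx$ sends $[\frac12,1]$ into itself, so it has a fixed point. There $w\le4e^{-2\delta\sqrt s}$ on the support, so $q\to1$ and $c\to0$. Equation (11) with $\Delta=t\sqrt s$ yields

$$\liminf_{T\to0}\alpha_-\ge-\frac{t^2}{2(p-1)}+\ln2\big[\Phi(1/\delta-t)-\Phi(\delta-t)\big].$$

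Let $\delta\to0$ and maximize over $t$. ∎

Both $\alpha_0$ and $\Sigma$ increase with $p$, so a few values suffice to compare them for all $p$. Each value of $\alpha_0$ below is the maximum of a strictly concave function of one variable.

| $p$ | 2 | 7 | 8 | 15 | 16 | 19 | 20 | 21 | 26 | 27 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha_0$ | .1992 | | .4706 | | .5517 | | .5717 | | .5920 | |
| $\Sigma$ | | .1816 | | .4529 | | .5504 | .5722 | .5931 | .6864 | .7031 |

The inequalities $\Sigma(7)<\alpha_0(2)$, $\Sigma(15)<\alpha_0(8)$ and $\Sigma(19)<\alpha_0(16)$ cover $p\le19$. The inequalities $\Sigma(20)>\alpha_0(20)$, $\Sigma(21)>\alpha_0(26)$ and $\Sigma(27)>\ln2>\alpha_0$ cover the rest. Thus $\Sigma>\alpha_0$ exactly for $p\ge20$, and $\Sigma>\ln2$ exactly for $p\ge27$. Markov's inequality now gives the following.

**Corollary.** *Fix $p\ge3$ and $\eta>0$. At every sufficiently low positive temperature, with probability tending to one:*

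1. *$|N^{-1}\ln N_s-\Sigma(p)|\le\eta$ if $p\ge20$;*
2. *$N_s>2^N$ if $p\ge27$, and $N_s<2^N$ if $p\le26$.*

The two cases in the proof also show that, for $p\ge20$, all but an exponentially small fraction of the solutions then have $q=O(T^{2/(p-2)})$.

### B. Nonzero temperature and large p

The Gaussian tail asymptotics give

$$G(y)=\ln2-(1+o(1))\frac{\ln y}{y}\qquad(y\to\infty).\tag{15}$$

Indeed, $t=\sqrt{2\ln y}$ attains this value, while $t^2\le2(1-\eta)\ln y$ gives $\ln\Phi(t)\le-y^{-1+\eta+o(1)}$. So $\alpha_0$ falls short of $\ln 2$ by about $p^{-1}\ln p$, and we need $\alpha_\pm$ to this accuracy. Let $\gamma=0.11178\ldots$ solve $\gamma e^\gamma=1/8$.

**Theorem 3.** *Let $p\to\infty$ and $T=p^{-\omega+o(1)}$, with fixed $\omega>-1/2$. Then*

$$\alpha_\pm(T)=\ln2+\big[\gamma(1+2\omega)-1+o(1)\big]\frac{\ln p}p .\tag{16}$$

For large $p$ the ratio $\langle N_s\rangle/2^N$ is therefore exponentially small if $\omega<\omega_*$ and exponentially large if $\omega>\omega_*$, where

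$$\omega_*=\frac{1-\gamma}{2\gamma}=3.973\ldots$$

The case $\omega=0$ shows that at *every* fixed temperature $\alpha_-(T)>\alpha_0(p)$ once $p$ is large.

*Proof.* The upper bound is in Appendix C. The lower bound comes from solutions in which a small fraction $\rho$ of the sites is almost unmagnetized.

Put $\ell=\ln p$. Fix $s=(1+\gamma)/[2\gamma(1+2\omega)]$, and determine $q$ from (2). Then

$$\epsilon\sim(1+2\omega)\ell/p,\qquad b^2\sim ps .$$

For $0.4\ell\le\Delta\le0.6\ell$ put $\rho=\Delta/b^2$. Draw $z$ from $\phi_s$ conditioned on $|z|\le\ell^{2/3}$; the excluded probability is $o(1/p)$. The equation $x-\Delta\tanh x=z$ has three roots. The outer ones are $x=\pm\Delta+z+o(1)$ and the middle one is $o(1)$. Let $\nu$ be the density obtained by choosing the middle root with probability $\rho$ and each outer root with probability $(1-\rho)/2$. Then

$$\int w\,\nu\,dx=(1+o(1))\,(4e^{-2\Delta+2s}+\rho).$$

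This exceeds $\epsilon$ at $\Delta=0.4\ell$ and is smaller than $\epsilon$ at $\Delta=0.6\ell$. Choose $\Delta$ so that it equals $\epsilon$. Since $\rho\le0.13\,\epsilon$ on the whole interval,

$$4e^{-2\Delta+2s}\sim\epsilon-\rho,\qquad\Delta\sim\frac\ell2,\qquad\rho\sim\frac{\gamma\,\epsilon}{1+\gamma}.\tag{17}$$

On each branch, $\nu$ is the branch probability times $\phi_s(x-\Delta m)|1-\Delta w|$, up to a factor $1+o(1/p)$. The expression in braces in (11) is thus

$$\frac{B^2-\Delta^2}{2b^2}+\int dx\,\nu\left[\ln\frac{1+Bw}{|1-\Delta w|}-(B+\Delta)w\right]+\ln2+\rho\ln\frac e{2\rho}+o(\rho).$$

Here $B\le c=O(\ell)$. On the outer branches the square bracket is at least $-B^2w^2/2\ge-p^{-2+o(1)}$. On the middle branch it is at least $\ln[(1+B)/\Delta]-B-\Delta$. Using $1/b^2=\rho/\Delta$, the expression is at least

$$\ln2+\rho\left[\frac{(B-\Delta)^2}{2\Delta}+\ln\frac{1+B}\Delta-2\Delta+\ln\frac e{2\rho}-o(1)\right].$$

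The first two terms in the bracket sum to at least $-o(1)$, uniformly in $B\ge0$. To see this, consider $B\ge\Delta-\Delta^{2/3}$ and its complement separately. By (17), the next two terms sum to

$$1+\ln\frac1{8\gamma}-2s+o(1)=1+\gamma-2s+o(1).$$

Finally $(1+\gamma)\rho\sim\gamma\epsilon$ and $2s\rho\sim\ell/p$, which gives the lower bound in (16). ∎

## IV. Discussion

We have found two ways in which the TAP equations acquire solutions that do not correspond to spin configurations.

At fixed $p$ and low temperature, a copy of the spherical landscape appears close to the paramagnetic solution. The spherical minima below the threshold energy have exponent $\Sigma(p)$, which is unbounded in $p$. The TAP free energy of the resulting solutions is close to that of $m=0$, so they should not be read as equilibrium states. Yet neither Plefka's criterion alone nor local minimality alone removes them. A lower cutoff on $q$ does: for solutions with $q\ge\frac12$, the proof of Theorem 1 gives the Gross–Mézard limit for every $p\ge3$.

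At large $p$, a fraction of order $p^{-1}\ln p$ of the sites can sit near $m_i=0$. The solutions used in Theorem 3 have $b^2\overline{w^2}\sim\frac12\ln p$ and so violate Plefka's criterion. Their determinant is described by $B\approx\Delta$, whereas Ref. [3] adopts $B=0$.

Theorem 3 also shows that $\alpha_\pm(T)\to\ln2$ at every fixed $T$. The total count therefore does not approach the step function of the random energy model proposed in Ref. [3]. This leading term is in line with the growth of the dynamical temperatures with $p$ [16]. The comparison with $2^N$ depends on the correction.

We have determined the typical exponent only for $p\ge20$ and $T\to0$. Theorem 3, and Theorem 1 for $p\le19$, concern the mean. For the restricted model only the lower bound of Theorem 2 has been proved.

## Appendix A: The determinant

Let $W$ be an $N\times N$ GOE matrix with $\langle W_{ij}^2\rangle=(1+\delta_{ij})/N$.

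**Lemma.** *Let $b,d_i>0$, $c=b^2\,\overline{1/d}$, $a_i=d_i+c$ and $A=\mathrm{diag}(a_i)$. Put $D=\min_{B\ge0}e^{N(c-B)^2/(2b^2)}\prod_i(d_i+B)$. Then*

$$\langle\det(A-bW)\rangle\ge D,\qquad\langle\det(A-bW)^2\rangle\le\binom{N+3}3D^2 .$$

*Proof.* For $0<t\le b^2$ let

$$f(t)=\min_{u\le c}\Big[\frac{u^2}{2t}+\overline{\ln(a-u)}\Big],$$

so that $D=e^{Nf(b^2)}$. The $u$-derivative of the bracket is strictly concave, negative for $u\le0$ and nonnegative at $c$. Its smallest zero $u=u(t)$ is therefore the unique minimizer, and

$$u=t\,\overline{(a-u)^{-1}},\qquad t\,\overline{(a-u)^{-2}}\le1,\qquad f'(t)=-\frac{u^2}{2t^2}.\tag{A1}$$

Let $Z(S)$ be the mean principal minor of $A-\sqrt t\,W$ on an index set $S$. Only fixed points and transpositions survive in the permutation expansion. Hence $Z$ is a matching polynomial and obeys the recursion of Heilmann and Lieb [17],

$$Z(S)=a_kZ(S\setminus k)-\frac tN\sum_{j\in S\setminus k}Z(S\setminus\{j,k\}).$$

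Induction on $|S|$, using (A1), gives

$$0<(a_k-u)Z(S\setminus k)\le Z(S)\le a_kZ(S\setminus k).\tag{A2}$$

The induction still works, with the same $u$, if the $a_i$ are increased. Thus $Z(S)$ increases with them. For the full index set,

$$\partial_t\ln Z=-\frac1N\sum_{j<k}\frac{Z(S\setminus\{j,k\})}{Z(S)}\ge-\frac{Nu^2}{2t^2}=Nf'(t).$$

Both $\ln Z$ and $Nf$ tend to $\sum_i\ln a_i$ as $t\to0$. This proves the first inequality.

For the second we use a duality of Brézin and Hikami [18]:

$$\langle\det(A-bW)^2\rangle=\Big\langle\prod_j\big[(a_j+iy_0)^2+y_1^2+\dots+y_5^2\big]\Big\rangle,\tag{A3}$$

where $y_0,\dots,y_5$ are independent centered Gaussians of variance $b^2/(2N)$.

To check (A3), represent the two determinants by Grassmann vectors $\psi^1,\psi^2$ and their conjugates. Averaging over $W$ gives

$$\exp\Big[-\frac{b^2}{2N}\big(Q_{11}^2+Q_{22}^2+2Q_{12}Q_{21}+2\bar\Pi\Pi\big)\Big],$$

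with $Q_{\mu\nu}=\bar\psi^\mu\cdot\psi^\nu$, $\Pi=\psi^1\cdot\psi^2$ and $\bar\Pi=\bar\psi^1\cdot\bar\psi^2$. Linearize this with real Gaussians $\xi_1,\xi_2$ and complex Gaussians $\zeta_1,\zeta_2$, each of mean square modulus $b^2/N$. Site $j$ then contributes $(a_j+i\xi_1)(a_j+i\xi_2)+|\zeta_1|^2+|\zeta_2|^2$. Setting $y_0,y_1=(\xi_1\pm\xi_2)/2$ gives (A3).

Now shift $y_0\to y_0+iu$, with $u=u(b^2)$. The modulus of the Gaussian weight gains the factor $e^{Nu^2/b^2}$. The $j$th factor has modulus at most $(a_j-u)^2+b^2\Gamma/N$, where $\Gamma=N|y|^2/b^2$ has density $\Gamma^2e^{-\Gamma}/2$. By (A1) and the arithmetic–geometric mean inequality,

$$\langle\det(A-bW)^2\rangle\le D^2\big\langle(1+\Gamma/N)^N\big\rangle\le D^2\sum_{k=0}^N\binom{k+2}2=\binom{N+3}3D^2 .\qquad∎$$

*Proof of (6).* Take $d_i=1/w_i$, so that $\mathcal D=D\prod_i w_i$. Let $e=m/|m|$ and $P=\mathbf 1-ee^T$. For a vector $v$ write $[v]=ve^T+ev^T-(v\cdot e)ee^T$.

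Differentiating the covariance shows that $P(\nabla h)P$ is independent of $h$ and distributed as $bPWP$. Homogeneity gives $(\nabla h)m=(p-1)h$. Hence, in law,

$$M=A-bPWP-[v],\qquad v=(p-1)\frac g{|m|}-2q\,c'(q)\,e .$$

By (5) and $|qc'|\le pb^2$, we have $|v|^2/b^2\le C(1+R)$.

The determinant of $M$ is a polynomial of degree at most two in $v$. Replacing $v$ by $bWe$ turns $M$ into $A-bW$. The vector $We$ is independent of $PWP$ and has covariance $(\mathbf 1+ee^T)/N$.

For a polynomial $F$ of degree at most two on $\mathbb R^N$, the Hermite expansion and the Cauchy–Schwarz inequality give

$$F(y)^2\le\Big(1+\frac N2+\frac{|y|^4}2\Big)\langle F^2\rangle,$$

where the average is standard Gaussian. Apply this at fixed $PWP$, with $|y|^2\le N|v|^2/b^2$. The result is

$$\langle\det M^2\rangle\le CN^2(1+R)^2\langle\det(A-bW)^2\rangle,$$

and the lemma gives (6). ∎

*Proof of (7).* The vector $Me=Ae-v$ is deterministic. Under the hypotheses of (7), $|v|=O(1)$ and $e\cdot Ae\ge\sinh^2(x_1)/N\ge N/5$. So $\mu=e\cdot Me\ge1$ for large $N$.

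Choose a unit vector $e'\perp e$ with $Me\in\mathrm{span}(e,e')$. Then $\det M$ is affine in the independent Gaussian entry $e'\cdot We'$. Its slope is $-b\mu\det M'$, where $M'$ is the compression of $A-bW$ to $\{e,e'\}^\perp$. It follows that

$$\langle|\det M|\rangle\ge bN^{-1/2}\langle\det M'\rangle .$$

Order the $a_i$ increasingly. By interlacing, the eigenvalues of the compression of $A$ dominate $a_1,\dots,a_{N-2}$. The monotonicity of $Z$, (A2) and the lemma give

$$\langle\det M'\rangle\ge\frac{D}{a_{N-1}a_N}\ge\frac{D}{CN^2}.\qquad∎$$

## Appendix B: Proof of Theorem 2

We use $(z,z')=z\cdot z'/N$ and the associated norm $\|z\|$. Put $Y=-\sqrt{2/[p(p-1)]}\,\mathcal H$. Define $\tau$ by $\frac12\beta^2p(p-1)\tau^{2p-4}=1$, and set $m=\tau z$. Equation (3) becomes

$$F(z)+\psi(z)-\tau^2\|z\|^{2p-2}z=0,\tag{B1}$$

$$F(z)=(1+\|z\|^{2p-4})z-\nabla Y(z),\qquad\psi(z)_i=\tau^{-1}\tanh^{-1}(\tau z_i)-z_i .$$

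In these variables $b=\|z\|^{p-2}$ and $q=\tau^2\|z\|^2$. The term $\psi$ is not uniformly small on balls, but it is monotone, and this will suffice.

*Spherical input.* A critical point $n$ of $Y$ on $\|n\|=1$ satisfies $\nabla Y(n)=En$. Let $\mathcal N(u)$ count those with $E>u$. We use three published facts.

1. $N^{-1}\ln\langle\mathcal N(u)\rangle\to\Theta(u)$. On $[2,\infty)$ the function $\Theta$ is continuous and strictly decreasing, and $\Theta(2)=\Sigma(p)>0$ [12, Theorem 2.8].
2. If $u>2$ and $\Theta(u)>0$, then $\mathcal N(u)/\langle\mathcal N(u)\rangle\to1$ in probability [13, Corollary 2].
3. In the Kac–Rice formula for these points, $n$ is uniform on the sphere. Given $E$, the restriction $W_n$ of $\nabla^2Y(n)$ to $n^\perp$ is a GOE matrix of off-diagonal variance $1/N$, weighted by $|\det(E-W_n)|$ [12, Section 3].

Fix $u>2$ with $\Theta(u)>\max\{0,\Sigma-\eta\}$. A small $\delta$ will be chosen below. Let $\bar n$ be $n$ with its coordinates clipped to $[-L,L]$. Call a critical point *good* if

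$$u<E\le u+1,\qquad W_n\le\frac{u+2}2,\qquad\|n-\bar n\|\le\delta^2 .$$

Among the points with $E>u$, each condition fails for a mean number $o(\langle\mathcal N(u)\rangle)$.

- For the first condition this is fact 1.
- The second fails with exponentially small probability under the GOE. The lemma with all $d_i=1$ gives $\langle\det(E-W_n)^2\rangle\le CN^3\langle\det(E-W_n)\rangle^2$. By Cauchy–Schwarz, the weighted probability is exponentially small too.
- For the third, choose $L=L(\delta)$ large and use the law of large numbers on the sphere.

By fact 2 and Markov's inequality, there are with high probability at least $e^{N(\Sigma-\eta)}$ good points.

A union bound over a net shows that the injective norm of the coupling tensor is at most $C\sqrt N$ with high probability. On this event $F$ and its first two derivatives are bounded, uniformly in $N$, on bounded sets for $\|\cdot\|$.

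*Zeros of $F$.* For a good $n$, let $b<1$ solve $b+1/b=E$. Put $r=b^{1/(p-2)}$ and $z_0=rn$. Then $F(z_0)=0$. The derivative $F'(z_0)$ equals $b(E-W_n)$ on $n^\perp$, and $n$ is an eigenvector with eigenvalue $(p-2)(b^2-1)<0$. Hence, with the reflection $S_0v=v-2(n,v)n$,

$$(F'(z_0)v,S_0v)\ge\delta_0\|v\|^2,$$

where $\delta_0>0$ depends only on $p$ and $u$. By Taylor's formula, the zeros belonging to different good points are at distance at least $\delta_0/C$.

*Continuation to $\tau>0$.* Clip each component of $\psi$ at $\pm N$, and extend it by these values. This makes $\psi$ continuous and monotone on all of $\mathbb R^N$. Let $Sv=v-2(n,v)\bar n$, an invertible linear map. For $z=r\bar n+v$ with $\|v\|=\delta$,

$$(F(z),Sv)\ge\delta_0\delta^2-C\delta^3\ge\tfrac12\delta_0\delta^2$$

once $\delta$ is small.

Moreover $Sv=z-z'$, where $z'=(r+2(n,v))\bar n$ has coordinates bounded by $CL$. Monotonicity gives, for small $\tau$,

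$$(\psi(z),Sv)\ge(\psi(z'),z-z')\ge-C\tau^2L^3 .$$

Thus, for small $\tau$, the left side of (B1) has positive inner product with $Sv$ on the whole sphere $\|v\|=\delta$. By Brouwer's theorem it vanishes somewhere inside. At that point (B1) gives $|\psi_i|\le C\sqrt N<N$, so the clipping is inactive and we have a true solution.

This solution lies within $2\delta$ of $z_0$. For small $\delta$ the solutions so obtained are distinct and have $\|z\|<1$. Therefore $b^2\overline{w^2}<1$ and $q\le\tau^2$, as claimed.

*Local minima.* Use the root $b>1$ and $S=S_0=\mathbf 1$. Now $F'(z_0)$ is uniformly positive definite, and the same argument applies. The Jacobian of (B1) is a positive multiple of the Hessian of the TAP free energy. At the solution it is at least $F'(z_0)-C\delta-C\tau^2>0$.

*Restricted model.* Let $\tilde Y$ be the part of $Y$ with repeated indices. Evaluate its multilinear form on one Euclidean unit vector and $p-1$ sign vectors. The result is Gaussian with variance $O(1/N)$. A union bound over the sign vectors and a net of the unit sphere gives $\sup_{[-1,1]^N}|\nabla\tilde Y|\le C$ with high probability.

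Equation (B1) now contains the extra term $\nabla\tilde Y(z)$. Extend it outside $[-1/\tau,1/\tau]^N$ by projecting $z$ onto this cube. Its norm is $O(\tau^{1-p}N^{-1/2})$, so the Brouwer argument is unchanged for large $N$. ∎

## Appendix C: The upper bound in Theorem 3

Fix $0<\eta<\frac12$. All estimates are uniform on $\mathcal C$ as $p\to\infty$, and implied constants may depend on $\eta$ and $\omega$. From $b^2\ge1/(2K)$ we get $\epsilon=O(\ell/p)$.

If $\Delta<0$, then (9) forces $c>p-1$, that is, $s>q/\epsilon$. Equation (14) then gives $\inf\Psi\le o(1)$. If $0\le\Delta\le2s$, equations (13) and (15) suffice.

It remains to treat $k=\Delta/(2s)>1$. Here $c/p\le s\epsilon/q=o(\Delta)$, so (9) gives $\Delta\ge(\frac12-o(1))\ell$.

**Case $1<k\le1+\eta$.** Take $B=(k-1)\Delta$ and $\lambda=B+\Delta$, and put $\vartheta=k(\Delta-2s-x)=B-kx$. By (12), for $x>0$ the integrand of $I$ is at most $\phi_s(x-\Delta)$ times

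$$(1+Bw)e^{-(B-\vartheta)w}\le1+4\vartheta e^{-2x}+C(1+x^2)e^{-4x},$$

with an absolute constant $C$. For $\vartheta\ge0$ this holds because the left side is at most $1+\vartheta w$. For $\vartheta<0$ the left side is at most $e^{\vartheta w}$, and one uses $|\vartheta|\le2x$ and $0\le4e^{-2x}-w\le8e^{-4x}$.

Against $\phi_s(x-\Delta)$, the second term is a total derivative and integrates to $-2\Delta\phi_s(\Delta)$. The third contributes $O(\phi_s(\Delta))$, because $\phi_s(x-\Delta)\le\phi_s(\Delta)e^{3x}$. As $\Delta\to\infty$, we get $I\le2\Phi(\Delta/\sqrt s)$. Hence

$$\Psi\le G\Big(\frac{p-1}{q(1-\eta^2)}\Big)=\ln2-(1-\eta^2+o(1))\frac\ell p .$$

**Case $k>1+\eta$.** Take

$$B=\Delta-2s\ge\tfrac12\eta\Delta,\qquad\Lambda=B+\Delta,\qquad\kappa=\gamma+\eta,\qquad\lambda=\Lambda+\kappa .$$

We claim that

$$\tfrac12I\le1-e^{-\Lambda}\big[4\kappa-\tfrac12e^{-\kappa}-o(1)\big].\tag{C1}$$

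Split the half-line $x>0$ at the point $x_0=O(\ln\Delta)$ where $\Delta w=\frac12$.

*The region $x>x_0$.* Put $z=x-\Delta m$. Then $dz=(1-\Delta w)dx$, with $\frac12\le1-\Delta w\le1$, and $z+\Delta-\frac12\le x\le z+\Delta$. We use

$$(1+Bw)e^{-\lambda w}\le e^{-(\Delta+\kappa)w}\le(1-\Delta w)-\kappa w+\Delta^2w^2 .$$

The first term contributes at most $1$. For the second, restrict to $z+\Delta\ge B/2$. This gives

$$\int dx\,\phi_s(z)\,w\ge(4-o(1))\,e^{-\Lambda}\,\Phi\Big(\frac B{2\sqrt s}\Big)=(4-o(1))e^{-\Lambda}.$$

For the third, $w^2\le w^{1+\eta}=O(e^{-2(1+\eta)(z+\Delta)})$, so

$$\Delta^2\int dx\,\phi_s(z)\,w^2=O\big(\Delta^2e^{-\Lambda-2\eta[\Delta-(2+\eta)s]}\big)=o(e^{-\Lambda}),$$

because $\Delta-(2+\eta)s\ge\eta\Delta/3$.

*The region $0<x<x_0$.* Expanding the squares gives

$$\phi_s(x-\Delta m)\,e^{-\Lambda w}=e^{-\Lambda}\,\phi_s(x-Bm)\,e^{2xm}.$$

Here $x/m=O(\ln\Delta)$, so $Bm-x\ge B'm$ with $B'\sim B$. The contribution of this region is at most

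$$e^{-\Lambda}\int dm\,(B+1/w)\,e^{2xm-\kappa w}\,\phi_s(B'm).$$

The part of the integral with $m\le\Delta^{-1/4}$ is at most $\frac12e^{-\kappa}+o(1)$. On the rest, $1/w\le2\Delta$ and $e^{2xm}\le8\Delta$. That part is $O\big(\Delta\,\Phi(-B'\Delta^{-1/4}/\sqrt s)\big)=o(1)$. This proves (C1).

Since $8\gamma=e^{-\gamma}$, the bracket in (C1) exceeds $\eta$ for large $p$. Also $(\Delta^2-B^2)/(2b^2)=q\Lambda/(p-1)$. Therefore

$$\Psi\le\ln2+\kappa\epsilon-\frac{q\Lambda}{p-1}-\eta e^{-\Lambda}\le\ln2+\kappa\epsilon-(1-o(1))\frac\ell p,\tag{C2}$$

where the last step maximizes over $\Lambda$.

If $s\ge1/\ell$, then (2) gives $\epsilon\le(1+2\omega+o(1))\ell/p$. In that case (C2) is the required bound, with $\gamma+\eta$ in place of $\gamma$.

If $s<1/\ell$, replace $B$ by $B-1$ and keep $\lambda$. This decreases $I$ and changes the rest of $\Psi$ by $\epsilon-(2B-1)/(2b^2)$. That change is at most a negative constant times $\ell^2/p$, so the bound holds in this case as well.

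Inserting these estimates in (10) and letting $\eta\to0$ completes the proof. ∎
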